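\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\scal}[2]{\left\langle{#1}\mid{#2}\right\rangle}
\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\BB}{\mathbb B}
\newcommand{\weakly}{\rightharpoonup}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spa}{span}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Prob}{Prob}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
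\numberwithin{equation}{section}
\renewcommand{\theenumi}{\textup{(\roman{enumi})}}
\renewcommand{\labelenumi}{\theenumi}

\title{\sffamily SHARP LIPSCHITZ THRESHOLDS FOR COMPOSITE\\
FIXED POINT PROBLEMS WITH $k$ EVALUATIONS\\
OF EACH FIRMLY NONEXPANSIVE OPERATOR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the search for a common fixed point of a sequence of
compositions $T_nR_n$ on a Hilbert space, where $T_n$ is firmly
nonexpansive and $\Id-R_n$ is monotone and $\beta$--Lipschitz
continuous. The outer approximation method of Brice\~no-Arias
evaluates each $T_n$ once and requires $\beta<1$. We prove that, for
methods which access each $T_n$ through at most $k$ evaluations, the
critical value of $\beta$ is exactly $k$. If $\beta\leq k$, a solution
exists, and the operators $\Id-R_n$ have a common modulus of strong
monotonicity, then an explicit method converges linearly at a rate
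independent of the dimension. If $\beta>k$, there is a modulus for
which every such method, even randomized and with unlimited memory,
needs in the worst case a number of evaluations exponential in the
dimension to halve the initial error. When the $T_n$ are proximity
operators, the critical value is $t_k^2\sim k^2/4$, where $(t_k)$ is
Nesterov's sequence. Both values are multiplied by $4$ when the
operators $\Id-R_n$ are $1/\beta$--cocoercive.
\end{abstract}

{\small
\noindent{\bfseries 2020 Mathematics Subject Classification:}
Primary 47J25; Secondary 47H05, 47H10, 65K15, 68Q17.

\noindent{\bfseries Keywords:}
firmly nonexpansive operator, common fixed point, lower bound,
oracle complexity, proximity operator, pseudo contractive operator,
splitting algorithm.}

\section{Introduction}

This paper concerns the range of Lipschitz constants for which the
following problem, taken from \cite{Bric11}, can be solved.

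\begin{problem}
\label{prob:1}
Let $S$ be a closed convex set in a real Hilbert space $\HH$ and let
$\beta>0$. For every $n\in\NN$, let $T_n\colon\HH\to\HH$ be firmly
nonexpansive and let $R_n\colon\HH\to\HH$ be such that $B_n=\Id-R_n$
is monotone (that is, $R_n$ is pseudo contractive) and
$\beta$--Lipschitz continuous. The task is to find a point in
\begin{equation}
Z=S\cap\bigcap_{n\in\NN}\Fix T_nR_n.
\end{equation}
\end{problem}

The method of \cite{Bric11}, an extension of Tseng's splitting
\cite{Tsen00}, evaluates $T_n$ once and $R_n$ twice at iteration $n$,
and its analysis requires $\beta<1$. When $B_n$ is
$1/\beta$--cocoercive, one evaluation of $T_nR_n$ yields a separating
half-space as long as $\beta<4$ \cite[Theorem~1]{Gise21}. If $T_n$ is
the resolvent of an operator whose other resolvents are also
available, such bounds are met by reducing a step size.
Problem~\ref{prob:1} has no step size, however, since only $T_n$ is
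given. The same difficulty arises when a resolvent is replaced by a
trained denoiser \cite{Hura23}. We ask whether the bounds $1$ and $4$
can be exceeded by some other method, and how much is gained from
further evaluations of $T_n$.

By a \emph{$k$-call method} we mean a procedure that learns about the
operators by evaluating them, and that evaluates each $T_n$ at most
$k$ times. The next operator, the next evaluation point, and the
output are arbitrary measurable functions of the previous answers and
of a random seed. Memory, the order of the evaluations, and the number
of evaluations of each $R_n$ are unrestricted. We distinguish two
cases for the operators $T_n$ and two for the operators $B_n$, and we
attach a number $\beta^\star$ to each of the four combinations:
\begin{equation}
\label{e:table}
\begin{array}{l|cc}
\beta^\star&\text{(L) $B_n$ monotone, $\beta$--Lipschitz}&
\text{(C) $B_n$ $1/\beta$--cocoercive}\\ \hline
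\text{(F) $T_n$ firmly nonexpansive}&k&4k\\
\text{(P) $T_n$ a proximity operator}&t_k^2&4t_k^2
\end{array}
\end{equation}
Here $t_0=0$ and $t_i=\big(1+(1+4t_{i-1}^2)^{1/2}\big)/2$, so that
$t_1^2=1$, $t_2^2\approx2.62$, $t_3^2\approx4.81$, and
$t_k^2\sim k^2/4$.

We prove that $\beta^\star$ is the exact threshold for $k$-call
methods. Consider instances with $Z\neq\varnothing$ in which every
$B_n$ is $\mu$--strongly monotone. If $\beta\leq\beta^\star$, then for
every $\mu>0$ a $k$-call method converges linearly, at a rate
independent of $\HH$ (Theorem~\ref{t:up}). If $\beta>\beta^\star$,
there is $\mu>0$, independent of the dimension, for which every
$k$-call method needs exponentially many evaluations to halve the
initial error (Theorem~\ref{t:low}). Thus no $1$-call method can
improve the constant $1$ of \cite{Bric11}, even for proximity
operators and $S=\HH$. When $\beta<\beta^\star$, our algorithm does
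not need strong monotonicity, and it converges weakly under the
cluster point condition of \cite[Theorem~2.2]{Bric11}. Unlike
\cite{Bric11}, we assume that $R_n$ is defined everywhere and that
evaluations are exact.

Sharpness of a step size bound has been established for particular
schemes, most recently in \cite{Sheh26}, and impossibility results
for splittings with fixed coefficients go back to \cite{Ryu20}. The
closest exact lower bounds are those of \cite{Park22}, for one
nonexpansive operator, and of \cite{Jang23}, for proximal and
proximal-gradient minimization. They give the best error after $k$
evaluations on a single problem, and they do not prevent progress
from accumulating over many operators with a common solution. In our
instances, with high probability, the first $k$ evaluations of every
$T_n$ reveal nothing about the solution. We know of no earlier lower
bound of this kind.

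Several ingredients are borrowed. Projecting onto a half-space
supplied by an approximate proximal step is the principle of
\cite{SolS99}, and accelerated inner loops are used in a related
framework in \cite{HeMo16}. Our inner loop is a relaxed proximal point
iteration with ergodic averaging (see \cite{Mont10}) in case (F). In
case (P) it is a damped form of G\"uler's second method \cite{Gule92},
whose exact optimality for minimization is proved in \cite{Jang23}.
Our lower bounds use chains of orthogonal vectors as in
\cite{Dror17,Nemi83,Park22}, hidden at random as in \cite{Wood16}.
The new element is a coupling between $T_n$ and $R_n$ which lets
independent chains conceal the same solution as soon as
$\beta>\beta^\star$.

Section~\ref{sec:2} contains the algorithm and
Section~\ref{sec:3} the exponential lower bound. In
Section~\ref{sec:4} we show that, in infinite dimension, the threshold
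persists when the operators $R_n$ are completely known, and that one
instance defeats all $k$-call methods based on linear combinations.

\begin{notation}
The scalar product of $\HH$ is $\scal{\cdot}{\cdot}$. For $\mu\geq0$,
an operator $B$ is $\mu$--strongly monotone if
$\scal{Bx-By}{x-y}\geq\mu\|x-y\|^2$ for all $x$ and $y$, and it is
$1/\beta$--cocoercive if $B/\beta$ is firmly nonexpansive. We write
$J_A=(\Id+A)^{-1}$. A proximity operator is
$\prox_g=J_{\partial g}$, where $g$ is proper, lower semicontinuous,
and convex. The normal cone and the indicator function of a convex set
$K$ are $N_K$ and $\iota_K$. See \cite{Livre1} for background.
Throughout, an integer $k\geq1$ and one of the four combinations in
\eqref{e:table} are fixed. We set $\omega_i=1$ in case (F),
$\omega_i=t_i$ in case (P), and $W=\sum_{i=1}^k\omega_i$. Since
$t_i^2=t_{i-1}^2+t_i$, we have $W=k$ in case (F) and $W=t_k^2$ in case
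(P). Hence
\begin{equation}
\beta^\star=W\ \text{ in case (L)}\qquad\text{and}\qquad
\beta^\star=4W\ \text{ in case (C)}.
\end{equation}
\end{notation}

\section{Algorithm and convergence up to the threshold}
\label{sec:2}

We begin with a standard error bound, valid for every $\beta$.

\begin{lemma}
\label{l:eb}
Let $T$ be firmly nonexpansive, let $B=\Id-R$ be $\beta$--Lipschitz
continuous and $\mu$--strongly monotone, and let $z\in\Fix TR$. Then
\begin{equation}
\label{e:eb}
(\forall x\in\HH)\quad
\frac{\mu}{1+\beta}\|x-z\|\leq\|x-TRx\|\leq(2+\beta)\|x-z\|.
\end{equation}
\end{lemma}
\begin{proof}
The second inequality holds because $TR$ is $(1+\beta)$--Lipschitz
continuous. Set $q=TRx-x$ and $c=Bx-Bz$. Firm nonexpansivity of $T$ at
$Rx$ and $Rz$ gives $\scal{q+x-z}{q+c}\leq0$. Therefore
$\mu\|x-z\|^2\leq\scal{x-z}{c}\leq-\scal{q}{c+x-z}
\leq(1+\beta)\|q\|\,\|x-z\|$.
\end{proof}

In the rest of this section $\beta\leq\beta^\star$, and every $B_n$ is
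$\mu$--strongly monotone for some $\mu\in[0,\beta]$. Set
\begin{equation}
\theta=\frac{\beta}{\beta^\star}\in\left]0,1\right]
\qquad\text{and}\qquad
\alpha=\frac{1-\theta}{W}+\frac{\mu^2}{\beta(2+\beta)^2}.
\end{equation}

\begin{algorithm}
\label{algo:1}
Given $n\in\NN$ and $x\in\HH$, set $u_0=s_0=0$ and compute
\begin{equation}
\label{e:inner}
\text{for }i=1,\ldots,k\quad
\left\lfloor
\begin{array}{l}
y_i=\begin{cases}
u_{i-1}&\text{in case (F)}\\
(s_{i-1}+\omega_iu_{i-1})/\omega_i^2&\text{in case (P)}
\end{cases}\\
q_i=T_n(R_nx+y_i)-x\\
s_i=s_{i-1}+\omega_iu_{i-1}-\omega_i^2q_i\\
u_i=u_{i-1}-2\theta\omega_iq_i.
\end{array}
\right.
\end{equation}
With $q=W^{-1}\sum_{i=1}^k\omega_iq_i$ and $a=s_k/W$, define
\begin{equation}
D_nx=\begin{cases}
a+B_n(x+q)-B_nx-2\mu q&\text{in case (L)};\\
a-\mu q&\text{in case (C)}.
\end{cases}
\end{equation}
For every $n\in\NN$, let $Q_n$ be the projector onto a closed convex
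superset of $S$, for instance a half-space. Starting from
$x_0\in\HH$, iterate
\begin{equation}
\label{e:outer}
(\forall n\in\NN)\quad
\left\lfloor
\begin{array}{l}
z_n=\begin{cases}
x_n-\alpha\dfrac{\|x_n-T_nR_nx_n\|^2}{\|D_nx_n\|^2}D_nx_n
&\text{if }D_nx_n\neq0\\
x_n&\text{otherwise}
\end{cases}\\
x_{n+1}=Q_nz_n.
\end{array}
\right.
\end{equation}
\end{algorithm}

Since $y_1=0$, we have $q_1=T_nR_nx-x$. Hence iteration $n$ uses $k$
evaluations of $T_n$ and at most two of $R_n$.

\begin{lemma}
\label{l:cut}
There is $\Gamma>0$, depending only on $k$ and $\beta$, such that, for
every $n\in\NN$, $x\in\HH$, and $z\in\Fix T_nR_n$,
\begin{equation}
\scal{D_nx}{x-z}\geq\alpha\|x-T_nR_nx\|^2
\qquad\text{and}\qquad
\|D_nx\|\leq\Gamma\|x-T_nR_nx\|.
\end{equation}
\end{lemma}
\begin{proof}
We omit the index $n$. Nonexpansivity of $T$ gives
$\|q_i\|\leq\|q_1\|+\|y_i\|$. By induction, all the vectors in
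\eqref{e:inner} are bounded in norm by $\|q_1\|$ times a constant
depending only on $k$ and $\beta$. This proves the second inequality.

Set $p=z-x$, $c=Bx-Bz$, $a_i=y_i-q_i$, and
$\widehat T\colon y\mapsto T(Rx+y)-x$. Then $\widehat T$ is firmly
nonexpansive and $\widehat Ty_i=q_i$. Moreover $\widehat T(p+c)=p$,
because $Rx+p+c=Rz$. We claim that
\begin{equation}
\label{e:claim}
\scal{p}{s_k-Wc}\leq\sum_{i=1}^k\scal{q_i}{s_i-s_{i-1}-\omega_ic}.
\end{equation}
In case (F) we have $s_i-s_{i-1}=a_i$, and \eqref{e:claim} is the sum
of the inequalities $\scal{q_i-p}{a_i-c}\geq0$. In case (P), write
$T=\prox_g$. Then $\widehat T$ is the proximity operator of
$g(x+\cdot)+\scal{Bx}{\cdot}$, and the conjugate $f$ of this function
satisfies $q_i\in\partial f(a_i)$ and $p\in\partial f(c)$. Set
$a_0=c$ and note that $s_i=t_i^2a_i$ for $0\leq i\leq k$. For
$1\leq i\leq k$,
\begin{align}
t_i^2\big(f(a_i)-f(c)\big)-t_{i-1}^2\big(f(a_{i-1})-f(c)\big)
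&=t_{i-1}^2\big(f(a_i)-f(a_{i-1})\big)+t_i\big(f(a_i)-f(c)\big)
\nonumber\\
&\leq\scal{q_i}{s_i-s_{i-1}-t_ic}.
\end{align}
Summing and using $f(a_k)-f(c)\geq\scal{p}{a_k-c}$ gives
\eqref{e:claim}.

In both cases, \eqref{e:inner} yields $u_k=-2\theta Wq$ and
\begin{equation}
\scal{q_i}{s_i-s_{i-1}}=\frac{\|u_{i-1}\|^2-\|u_i\|^2}{4\theta}
-(1-\theta)\omega_i^2\|q_i\|^2.
\end{equation}
We insert this in \eqref{e:claim} and divide by $W$. With
$\Delta=(1-\theta)\|q_1\|^2/W$, we obtain
\begin{equation}
\label{e:key}
-\scal{a}{p}\geq\Delta+\theta W\|q\|^2+\scal{c}{q-p}.
\end{equation}
In case (L) we have $\theta W=\beta$, and $b=B(x+q)-Bx$ satisfies
$\scal{b}{q}\leq\beta\|q\|^2$ and
$\scal{b+c}{q-p}\geq\mu\|q-p\|^2$. Hence \eqref{e:key} gives
\begin{equation}
-\scal{Dx}{p}\geq\Delta+\mu\|q-p\|^2+2\mu\scal{q}{p}
\geq\Delta+\mu\|p\|^2\geq\Delta+\frac{\mu^2}{\beta}\|p\|^2.
\end{equation}
In case (C) we have $\theta W=\beta/4$ and
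$-\scal{c}{p}\geq\max\{\|c\|^2/\beta,\mu\|p\|^2\}$. With
$v=q+2c/\beta$, \eqref{e:key} gives
\begin{equation}
-\scal{Dx}{p}\geq\Delta+\frac{\beta}{4}\|v\|^2+\mu\scal{v}{p}
-\frac{2\mu}{\beta}\scal{c}{p}
\geq\Delta-\frac{\mu^2}{\beta}\|p\|^2+\frac{2\mu^2}{\beta}\|p\|^2.
\end{equation}
Since $\|q_1\|\leq(2+\beta)\|p\|$ by \eqref{e:eb}, the first
inequality follows in both cases.
\end{proof}

\begin{theorem}
\label{t:up}
Suppose that $Z\neq\varnothing$ and that either $\beta<\beta^\star$,
or $\beta=\beta^\star$ and $\mu>0$. Let $z\in Z$. Then the sequences
generated by Algorithm~\ref{algo:1} satisfy the following.
\begin{enumerate}
\item\label{t:upi}
$\sum_{n\in\NN}\|x_n-T_nR_nx_n\|^2\leq(\Gamma/\alpha)^2\|x_0-z\|^2$,
$z_n-x_n\to0$, and $z_n-Q_nz_n\to0$.
\item\label{t:upii}
Suppose, as in \cite[Theorem~2.2]{Bric11}, that for every $x\in\HH$
and every subsequence $(x_{j_n})_{n\in\NN}$,
\begin{equation}
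\label{e:cond}
\big[\,x_{j_n}\weakly x,\ \ x_n-T_nR_nx_n\to0,\ \ z_n-x_n\to0,\ \
z_n-Q_nz_n\to0\,\big]\ \Rightarrow\ x\in Z.
\end{equation}
Then $(x_n)_{n\in\NN}$ converges weakly to a point in $Z$.
\item\label{t:upiii}
If $\mu>0$, there is $\tau\in\left]0,1\right[$, depending only on $k$,
$\beta$, and $\mu$, such that $\|x_{n+1}-z\|\leq\tau\|x_n-z\|$ for
every $n\in\NN$.
\end{enumerate}
\end{theorem}
\begin{proof}
The hypotheses give $\alpha>0$. By Lemma~\ref{l:cut}, $D_nx_n=0$ only
if $x_n=T_nR_nx_n$, and otherwise $z_n$ is the projection of $x_n$
onto a half-space containing $Z$. In either case
$\|z_n-x_n\|\geq(\alpha/\Gamma)\|x_n-T_nR_nx_n\|$ and, since
$Q_nz=z$,
\begin{equation}
\label{e:fejer}
\|x_{n+1}-z\|^2\leq\|x_n-z\|^2-\|z_n-x_n\|^2-\|z_n-Q_nz_n\|^2.
\end{equation}
Summation gives \ref{t:upi}. The sequence $(x_n)_{n\in\NN}$ is Fej\'er
monotone with respect to $Z$, and under \eqref{e:cond} its weak
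sequential cluster points lie in $Z$. Thus \ref{t:upii} follows from
\cite[Theorem~5.5]{Livre1}. Finally, \eqref{e:eb} gives
$\|z_n-x_n\|\geq\alpha\mu\|x_n-z\|/(\Gamma(1+\beta))$, and
\ref{t:upiii} follows from \eqref{e:fejer}.
\end{proof}

\section{Lower bound beyond the threshold}
\label{sec:3}

From now on $\beta>\beta^\star$. We construct instances whose solution
is a long vector $Me_0$. Each $T_n$ has its own chain of $k$
orthonormal vectors, which are disclosed one per evaluation before
$e_0$ can be seen. The vector $B_n(Me_0)$ must then have a component
of norm about $2\sqrt W$ along the chain, and the inequality
$\beta>\beta^\star$ makes this compatible with the assumptions on
$B_n$.

\begin{notation}
Set $\ell=1$ in case (F) and $\ell=0$ in case (P). Define
$\rho_k,\ldots,\rho_1$ by
\begin{equation}
\label{e:rho}
(2\omega_k-1)\rho_k=1\qquad\text{and}\qquad
(2\omega_i-1)\rho_i=2\omega_{i+1}\rho_{i+1}-\ell\quad(1\leq i<k).
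\end{equation}
In case (F) all these numbers equal $1$. In case (P) they are
positive, and the identity
$2t_i^2t_{i+1}+t_{i+1}^2=t_{i+1}^2(2t_{i+1}-1)$ shows by induction
that $\sum_{j=1}^it_j^2\rho_j=t_i^2(2t_i-1)\rho_i$. Thus, in both
cases,
\begin{equation}
\label{e:sumrho}
\rho_i\geq\ell\qquad\text{and}\qquad\sum_{i=1}^k\omega_i^2\rho_i=W.
\end{equation}
Since $\beta>\beta^\star$, we can fix $\Lambda>0$ such that
\begin{equation}
\label{e:Lambda}
4W<\Lambda^2<4\beta\ \text{ in case (L)}\qquad\text{and}\qquad
4W<\Lambda^2<\beta\ \text{ in case (C)}.
\end{equation}
By \eqref{e:sumrho}, we can then fix $\delta>0$ so small that
\begin{equation}
h_i=2\omega_i\rho_i+2\delta(k+1-i)\quad(1\leq i\leq k)
\qquad\text{satisfy}\qquad
\Lambda_0:=\bigg(\sum_{i=1}^k\frac{h_i^2}{\rho_i}\bigg)^{1/2}<\Lambda.
\end{equation}
From \eqref{e:rho} we get $h_i-\rho_i=h_{i+1}-\ell+2\delta$ for $i<k$
and $h_k-\rho_k=1+2\delta$. Since $\rho_i\geq\ell$, both $h_i$ and
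$h_i-\rho_i$ decrease with $i$. Hence
\begin{equation}
\label{e:gap}
h_i-\rho_i\geq1+2\delta\quad(1\leq i\leq k)\qquad\text{and}\qquad
h_i-\rho_i\geq h_j-\ell+2\delta\quad(1\leq i<j\leq k).
\end{equation}
\end{notation}

The first lemma provides the pseudo contractions.

\begin{lemma}
\label{l:B}
There are strictly positive numbers $\kappa$, $M$, and $\mu$,
depending only on $k$ and $\beta$, with the following property. If
$\HH=U\oplus V$ is an orthogonal decomposition and $\Phi\colon U\to V$
is $\Lambda$--Lipschitz continuous, then
\begin{equation}
\label{e:B}
B\colon u+v\mapsto M^{-2}u+M^{-1}\Phi u+\kappa v
\qquad(u\in U,\ v\in V)
\end{equation}
is $\mu$--strongly monotone and $\beta$--Lipschitz continuous. In case
(C) it is $1/\beta$--cocoercive.
\end{lemma}
\begin{proof}
In case (L), take $\kappa\in\left]\Lambda^2/4,\beta\right[$ and $M$ so
large that $M^{-2}+\Lambda/M+\kappa\leq\beta$. Then $B$ is
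$\beta$--Lipschitz continuous. In case (C), take $\kappa=\beta/2$ and
$M$ so large that $\Lambda^2+M^{-2}\leq\beta$. Since
$(B-\kappa\Id)(u+v)=(M^{-2}-\kappa)u+M^{-1}\Phi u$ and $U\perp V$, the
square of the Lipschitz constant of $B-\kappa\Id$ is at most
\begin{equation}
(\kappa-M^{-2})^2+\Lambda^2M^{-2}
=\kappa^2-M^{-2}(\beta-\Lambda^2-M^{-2})\leq\kappa^2.
\end{equation}
Thus $2B/\beta-\Id$ is nonexpansive, so $B$ is $1/\beta$--cocoercive
and, in particular, $\beta$--Lipschitz continuous.

In both cases $\Lambda^2<4\kappa$. For $x=u+v$ and $x'=u'+v'$, set
$\xi=\|u-u'\|/M$ and $\zeta=\|v-v'\|$. Then
$\scal{Bx-Bx'}{x-x'}\geq\xi^2-\Lambda\xi\zeta+\kappa\zeta^2$. This
quadratic form is positive definite, so it is at least
$\mu(M^2\xi^2+\zeta^2)=\mu\|x-x'\|^2$ for some $\mu>0$.
\end{proof}

We turn to the firmly nonexpansive operators.

\begin{notation}
\label{n:T}
Set $\rho_0=M^2$, $h_0=1$, $r=(\Lambda_0^2+M^{-2})^{1/2}$,
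$\gamma=\max_{0\leq j\leq k}\sqrt{\rho_j}$, and
\begin{equation}
\label{e:eta}
\overline\eta=\min\bigg\{\frac12,\ \frac{\delta}{\gamma(r+\gamma)},\
\frac{\Lambda-\Lambda_0}{\Lambda+\Lambda_0}\bigg\}.
\end{equation}
Let $\BB$ be the closed ball of center $0$ and radius $r$. Given
orthonormal vectors $e_0,\ldots,e_k$, set $g_j=\sqrt{\rho_j}\,e_j$.
For every nonempty $I\subset\{0,\ldots,k\}$, define
\begin{equation}
K_I=\conv\{g_j\}_{j\in I},\qquad
b_I=\sum_{j\in I}\frac{h_j}{\sqrt{\rho_j}}e_j,\qquad
E_Ix=\ell\sum_{j,l\in I\smallsetminus\{0\}}
\sign(j-l)\scal{x}{e_l}e_j,
\end{equation}
where $\sign0=0$, and
\begin{equation}
A_I=N_{K_I}+E_I-b_I,\qquad G_I=A_I^{-1}+N_{\BB},\qquad
T_I=\Id-J_{G_I}.
\end{equation}
We drop the subscript when $I=\{0,\ldots,k\}$, and we write $T^{[i]}$
for $T_{\{1,\ldots,i\}}$. The operator $T^{[i]}$ depends only on
$e_1,\ldots,e_i$.
\end{notation}

\begin{lemma}
\label{l:T}
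The following hold.
\begin{enumerate}
\item\label{l:Ti}
Every $T_I$ is a firmly nonexpansive operator defined on $\HH$. In
case (P) it is a proximity operator.
\item\label{l:Tii}
$T(Me_0-b)=Me_0$.
\item\label{l:Tiii}
Let $1\leq i\leq k$, let $\eta\in[0,\overline\eta]$, and let $y\in\HH$
satisfy
\begin{equation}
\label{e:blind}
(\forall j\in\{0\}\cup\{i,\ldots,k\})\quad
|\scal{y}{e_j}|\leq\eta\|y\|.
\end{equation}
Then $Ty=T^{[i]}y\in\spa\{y,e_1,\ldots,e_i\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{l:Ti}: The sum of two maximally monotone operators, one of which
has full domain, is maximally monotone, and a maximally monotone
operator with bounded domain is surjective
\cite[Chapters~21 and~25]{Livre1}. Since $E_I$ is bounded and skew,
$A_I$ is maximally monotone and surjective. Hence $G_I$ is maximally
monotone, and $J_{G_I}$ and $T_I$ are firmly nonexpansive on $\HH$. In
case (P) we have $E_I=0$, so $G_I=\partial f$ with
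$f=\max_{j\in I}\scal{g_j}{\cdot+b_I}+\iota_{\BB}$. Moreau's
decomposition gives $T_I=\prox_{f^*}$.

\ref{l:Tii}: We have $g_0=Me_0\in K$ and $Eg_0=0$, so $-b\in Ag_0$.
Since $\|b\|=r$, it follows that $g_0\in G(-b)$. Thus
$J_G(g_0-b)=-b$.

\ref{l:Tiii}: Set $I=\{1,\ldots,i\}$ and $a=J_{G_I}y\in\BB$. There are
a convex combination $p=\sum_{l=1}^i\lambda_lg_l$ and a number
$\nu\geq0$ such that
\begin{equation}
\label{e:kkt}
y=(1+\nu)a+p,\qquad\nu a\in N_{\BB}a,\qquad a+b_I-E_Ip\in N_{K_I}p.
\end{equation}
In particular $T^{[i]}y=y-a\in\spa\{y,e_1,\ldots,e_i\}$. For
$0\leq j\leq k$, set
\begin{equation}
\pi_j=\scal{a+b-Ep}{g_j}
=\frac{\scal{y}{g_j}-\scal{p}{g_j}}{1+\nu}+h_j-\scal{Ep}{g_j}.
\end{equation}
For $j\in I$, this number is unchanged when $(b,E)$ is replaced by
$(b_I,E_I)$. Hence \eqref{e:kkt} gives
\begin{equation}
\label{e:pi}
\pi_j\leq\sum_{l=1}^i\lambda_l\pi_l=\scal{a+b-Ep}{p}
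\end{equation}
for every $j\in I$. We show that \eqref{e:pi} holds for the other
indices too. Since $\|y\|/(1+\nu)\leq\|a\|+\|p\|\leq r+\gamma$,
\eqref{e:eta} and \eqref{e:blind} yield
$|\scal{y}{g_j}|/(1+\nu)\leq\delta$ for $j=0$ and for $j\geq i$.
Moreover, $\scal{Eg_l}{g_j}=\ell\sign(j-l)$ for $1\leq j,l\leq k$,
because $\rho_1=\cdots=\rho_k=1$ when $\ell=1$. Therefore
\begin{equation}
\pi_i\geq-\delta-\lambda_i\rho_i+h_i-\ell(1-\lambda_i)
\geq h_i-\rho_i-\delta,
\end{equation}
whereas $\pi_0\leq\delta+1$ and $\pi_j\leq\delta+h_j-\ell$ for $j>i$.
By \eqref{e:gap}, $\pi_j\leq\pi_i$ for $j=0$ and for $j>i$. Thus
\eqref{e:pi} holds for every $j\in\{0,\ldots,k\}$, which means that
$a+b-Ep\in N_Kp$, that is, $p\in A^{-1}a$. By \eqref{e:kkt},
$y-a\in Ga$. We conclude that $J_Gy=a$ and $Ty=T^{[i]}y$.
\end{proof}

The two constructions fit together as follows.

\begin{lemma}
\label{l:inst}
Let $\HH=U\oplus V$ be an orthogonal decomposition and let $e_0\in U$
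be a unit vector. For every $n\in\NN$, let $e_{n,1},\ldots,e_{n,k}$ be
orthonormal vectors in $V$ and let $\Phi_n\colon U\to V$ be a
$\Lambda$--Lipschitz continuous operator such that
\begin{equation}
\label{e:w}
\Phi_n(Me_0)=Mw_n,\qquad\text{where}\quad
w_n=\sum_{i=1}^k\frac{h_i}{\sqrt{\rho_i}}e_{n,i}.
\end{equation}
Let $B_n=\Id-R_n$ be given by \eqref{e:B} with $\Phi=\Phi_n$, let
$T_n$ be the operator $T$ of Notation~\ref{n:T} for
$(e_0,e_{n,1},\ldots,e_{n,k})$, and let $S=\HH$. These data form an
instance of Problem~\ref{prob:1} in the chosen combination of
\eqref{e:table}, every $B_n$ is $\mu$--strongly monotone, and
$Z=\{Me_0\}$.
\end{lemma}
\begin{proof}
The properties of $B_n$ and $T_n$ are given by Lemma~\ref{l:B} and
Lemma~\ref{l:T}\ref{l:Ti}. The vector $B_n(Me_0)=e_0/M+w_n$ is the
vector $b$ associated with $T_n$, so $Me_0\in\Fix T_nR_n$ by
Lemma~\ref{l:T}\ref{l:Tii}. Uniqueness follows from \eqref{e:eb}.
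\end{proof}

We can now prove the main result. The origin plays the role of the
starting point.

\begin{theorem}
\label{t:low}
Suppose that $\beta>\beta^\star$, and let $\mu$, $M$, and
$\overline\eta$ be the above constants, which depend only on $k$ and
$\beta$. Let $\eta\in\left]0,\overline\eta\right]$, let $d\geq2$, and
set $\HH=S=\RR^{(k+1)d}$. There is a random instance of
Problem~\ref{prob:1} in the chosen combination of \eqref{e:table},
with every $B_n$ $\mu$--strongly monotone, $Z=\{z\}$, and $\|z\|=M$,
for which the following holds. If a $k$-call method makes at most $m$
evaluations in total and returns $\widehat x$, then
\begin{equation}
\label{e:low}
\Prob\Big(\|\widehat x-z\|<\sqrt{1-\eta^2}\,\|z\|\Big)
\leq2(k+1)(m+1)\exp(-d\eta^2/2).
\end{equation}
\end{theorem}
\begin{proof}
Write $\HH=U\oplus V_1\oplus\cdots\oplus V_k$, with orthogonal blocks
of dimension $d$, and set $V=U^\perp$. Draw $e_0$ uniformly on the
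unit sphere of $U$ and each $e_{n,i}$ uniformly on the unit sphere of
$V_i$, independently of each other and of the seed of the method.
With $w_n$ as in \eqref{e:w}, set
\begin{equation}
\Phi_nu=\frac{\max\{0,\scal{u}{e_0}-\eta\|u\|\}}{1-\eta}\,w_n.
\end{equation}
Then $\Phi_n(Me_0)=Mw_n$, and by \eqref{e:eta} the Lipschitz constant
of $\Phi_n$ is at most $\Lambda_0(1+\eta)/(1-\eta)\leq\Lambda$. We use
the instance of Lemma~\ref{l:inst}, for which $z=Me_0$.

Consider a simulated run of the method, with the same seed, in which
an evaluation of $R_n$ at $u+v$ is answered by
$(1-M^{-2})u+(1-\kappa)v$, and the $i$th evaluation of $T_n$, at $y$,
is answered by $T_n^{[i]}y$. This is well defined because $i\leq k$.
Say that the simulated run is \emph{good} if all the following
inequalities hold.
\begin{enumerate}
\item[(a)] At each evaluation of an operator $R_n$ at $u+v$,
$|\scal{u}{e_0}|\leq\eta\|u\|$.
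\item[(b)] At the $i$th evaluation of an operator $T_n$ at $y$,
$|\scal{y}{e}|\leq\eta\|y\|$ for every
$e\in\{e_0,e_{n,i},\ldots,e_{n,k}\}$.
\item[(c)] The output satisfies
$|\scal{\widehat x}{e_0}|\leq\eta\|\widehat x\|$.
\end{enumerate}
The simulated run never uses $e_0$, and it first uses $e_{n,i}$ after
the point of the $i$th evaluation of $T_n$ has been chosen. Condition
on the seed and on the vectors used before a given evaluation, or
before the output. The point that the method chooses next is then
fixed, while each unit vector against which it is tested in (a)--(c)
is still uniform on its sphere. If $e$ is uniform on the unit sphere
of a $d$-dimensional subspace and $y\in\HH$ is fixed, then
$\Prob(|\scal{y}{e}|>\eta\|y\|)\leq2\exp(-d\eta^2/2)$
\cite[Lemma~2.2]{Ball97}. There are at most $(k+1)(m+1)$ tests, so the
probability that the simulated run is not good is at most the
right-hand side of \eqref{e:low}.

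Suppose that it is good. In (a) we have $\Phi_nu=0$, and in (b) we
have $T_ny=T_n^{[i]}y$ by Lemma~\ref{l:T}\ref{l:Tiii}. Hence all the
simulated answers are the true ones and, by induction, the actual run
coincides with the simulated run. Finally, (c) gives
\begin{equation}
\label{e:far}
\|\widehat x-z\|^2\geq\|\widehat x\|^2-2\eta M\|\widehat x\|+M^2
\geq(1-\eta^2)M^2,
\end{equation}
which proves \eqref{e:low}.
\end{proof}

\begin{remark}\
\begin{enumerate}
\item
By averaging, for each method and each $m$ there is a deterministic
instance on which \eqref{e:low} holds. To halve the initial error with
probability $1/2$ on every instance, a $k$-call method therefore needs
$m+1\geq\exp(d\,\overline\eta^2/2)/(4k+4)$. By \eqref{e:eb}, a large
error also forces all the residuals
$\|\widehat x-T_nR_n\widehat x\|$ to be large.
\item
Exponential growth is the correct order for these instances. One can
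test the points of a sufficiently fine net of the sphere of radius
$M$, each with a new pair $(T_n,R_n)$, and keep the point with the
smallest residual. By \eqref{e:eb}, this halves the error with
$\exp(O(d))$ evaluations.
\item
Given $z$, the pairs $(T_n,R_n)$ are independent and identically
distributed. The lower bound thus applies to stochastic methods that
evaluate each sampled resolvent at most $k$ times.
\item
By Theorems~\ref{t:up} and~\ref{t:low}, in the combination (F)--(L)
the least $k$ that permits a dimension-free rate for every modulus
$\mu>0$ is $\lceil\beta\rceil$. It is $\lceil\beta/4\rceil$ for
(F)--(C), and it is asymptotic to $2\sqrt\beta$ for (P)--(L) and to
$\sqrt\beta$ for (P)--(C).
\end{enumerate}
\end{remark}

\section{Lower bounds in infinite dimension}
\label{sec:4}

In Theorem~\ref{t:low} the operators $R_n$ are known only through
evaluations. Many splitting methods use more, for instance the
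resolvents or the derivatives of $B_n$. In infinite dimension, even
complete knowledge of $(R_n)_{n\in\NN}$ leaves the threshold
unchanged. In this section $\HH$ is separable and infinite
dimensional, $S=\HH$, all instances belong to the chosen combination
of \eqref{e:table}, and $\mu$ and $M$ are as in Lemma~\ref{l:B}.

\begin{proposition}
\label{p:known}
Suppose that $\beta>\beta^\star$. There is a fixed sequence
$(R_n)_{n\in\NN}$, with every $B_n$ $\mu$--strongly monotone, that has
the following property. For every $m\geq1$ and
$\varepsilon\in\left]0,1\right[$ there is a random sequence
$(T_n)_{n\in\NN}$, with $Z=\{z\}$ and $\|z\|=M$, such that every
method which knows $(R_n)_{n\in\NN}$ and evaluates only
$T_0,\ldots,T_{m-1}$, each at most $k$ times, returns a point
$\widehat x$ with
\begin{equation}
\Prob\big(\|\widehat x-z\|<(1-\varepsilon)\|z\|\big)\leq\varepsilon.
\end{equation}
\end{proposition}
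\begin{proof}
Let $\Omega$ be the countable set of finitely supported maps
$\sigma\colon\{*\}\cup(\NN\times\{1,\ldots,k\})\to\NN$. Write
$\HH=U\oplus V$, where $U$ has an orthonormal basis
$(u_\sigma)_{\sigma\in\Omega}$ and $V=U^\perp$ has an orthonormal
basis $(v_{i,j})_{1\leq i\leq k,\,j\in\NN}$. Let $P_{n,i,j}$ be the
projector onto the closed span of the vectors $u_\sigma$ with
$\sigma(n,i)=j$, and set
\begin{equation}
\Phi_nu=\sum_{i=1}^k\frac{h_i}{\sqrt{\rho_i}}
\sum_{j\in\NN}\|P_{n,i,j}u\|\,v_{i,j}.
\end{equation}
For fixed $n$ and $i$, the ranges of $(P_{n,i,j})_{j\in\NN}$ form an
orthogonal decomposition of $U$. Hence
\begin{equation}
\|\Phi_nu-\Phi_nu'\|^2\leq\sum_{i=1}^k\frac{h_i^2}{\rho_i}
\sum_{j\in\NN}\|P_{n,i,j}(u-u')\|^2=\Lambda_0^2\|u-u'\|^2.
\end{equation}
Define $B_n=\Id-R_n$ by \eqref{e:B}. For every $\sigma\in\Omega$, the
vectors $e_0=u_\sigma$ and $e_{n,i}=v_{i,\sigma(n,i)}$ satisfy
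\eqref{e:w}. Thus Lemma~\ref{l:inst} gives an instance with
$Z=\{Mu_\sigma\}$ in which $(R_n)_{n\in\NN}$ does not depend on
$\sigma$.

Choose $\eta\in\left]0,\overline\eta\right]$ with
$\sqrt{1-\eta^2}\geq1-\varepsilon$ and an integer
$d\geq(k+1)(km+1)/(\eta^2\varepsilon)$. Draw $\sigma(*)$ and the
values $\sigma(n,i)$ with $n<m$ independently and uniformly in
$\{1,\ldots,d\}$, and set the other values to $0$. As in the proof of
Theorem~\ref{t:low}, consider the simulated run in which the $i$th
evaluation of $T_n$ is answered by $T_n^{[i]}$, together with the
tests (b) and (c). Given the past, each $e_{n,j}$ tested in (b) is
uniform on a set of $d$ orthonormal vectors. The same holds for $e_0$
given the seed and all the values $\sigma(n,i)$, which determine the
whole simulated run, since $\sigma(*)$ is independent of them. By
Bessel's inequality, at most $\eta^{-2}$ members $e$ of an orthonormal
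family satisfy $|\scal{y}{e}|>\eta\|y\|$ for a given $y$. Each of the
at most $(k+1)(km+1)$ tests therefore fails with probability at most
$1/(\eta^2d)$. With probability at least $1-\varepsilon$ none fails,
and then the two runs coincide and \eqref{e:far} holds.
\end{proof}

The usual splitting methods, when started at $0$ with $S=\HH$, use
only linear combinations of earlier answers. For such methods a
single instance rules out convergence to the solution altogether.

\begin{proposition}
\label{p:span}
Suppose that $\beta>\beta^\star$. There is an instance with every
$B_n$ linear and $\mu$--strongly monotone, $Z=\{z\}$, and $z\neq0$,
that has the following property. If all the evaluation points and all
the iterates $(x_n)_{n\in\NN}$ of a $k$-call method lie in the linear
span of the preceding answers, then $\scal{x_n}{z}=0$ for every
$n\in\NN$. In particular, $\|x_n-z\|\geq\|z\|$ and no weak cluster
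point of $(x_n)_{n\in\NN}$ is a solution.
\end{proposition}
\begin{proof}
Let $e_0$ and $(e_{n,i})_{n\in\NN,\,1\leq i\leq k}$ form an orthonormal
basis of $\HH$. Apply Lemma~\ref{l:inst} with $U=\RR e_0$,
$V=U^\perp$, and $\Phi_nu=\scal{u}{e_0}w_n$. At any stage of the run,
let $X\subset V$ be the span of the vectors $e_{n,j}$ such that $T_n$
has been evaluated at least $j$ times. We show by induction that all
the answers obtained so far lie in $X$. Suppose that this holds, so
that the next evaluation point $y$ is in $X$. If $R_n$ is evaluated,
the answer is $(1-\kappa)y\in X$. If $T_n$ is evaluated for the $i$th
time, then $y$ is orthogonal to $e_0,e_{n,i},\ldots,e_{n,k}$, and
Lemma~\ref{l:T}\ref{l:Tiii} gives $T_ny\in X+\RR e_{n,i}$, which is
the new space $X$. Hence every iterate lies in $V=\{z\}^\perp$.
\end{proof}

\begin{remark}\
\begin{enumerate}
\item
The lower bounds use the fact that the pairs $(T_n,R_n)$ vary with
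$n$, and that $T_n$ cannot be replaced by another resolvent of the
same operator. They do not restrict the applications in
\cite[Sections~3 and~4]{Bric11}, where the underlying operators are
fixed and the step size can be chosen. Likewise, there is no threshold
when every $T_n$ is a projector, since in that case
$\Fix T_n(\Id-B_n)=\Fix T_n(\Id-\lambda B_n)$ for every $\lambda>0$.
\item
At $\beta=\beta^\star$, Theorem~\ref{t:up} requires $\mu>0$. We have
not settled the case in which $\beta=\beta^\star$ and $\mu=0$.
\end{enumerate}
\end{remark}

\end{document}
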